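# Local Computation and Data Offloading Are Complements: Tight Round Complexity of Satellite-Assisted Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In satellite-assisted federated learning (FL), ground clients offload some samples once and then alternate local training with aggregation at a satellite. We ask how many communication rounds these two resources can save. Suppose that each client offloads $a$ samples and takes $\tau$ local steps per round. For arbitrarily heterogeneous quadratic losses with condition number $\kappa$, target accuracy $e^{-\Lambda}\le 1/\kappa$, and any $a\le\kappa\Lambda$, the dimension-free minimax number of rounds is

$$\Theta\left(\frac{\sqrt\kappa\,\Lambda}{\min\Big\{\tau\big(1+\frac{a}{\sqrt\kappa\Lambda}\big),\ \sqrt{1+a/\Lambda}\Big\}}\right).$$

For $a\le\sqrt\kappa\Lambda$, neither resource helps alone, but together they give a speedup of $\min\{\tau,\sqrt{1+a/\Lambda}\}$. The optimal algorithm uses the offloaded samples to measure disagreement between clients. It needs no matrix concentration, and it also covers convex losses of bounded curvature variation. The lower bounds hold for all randomized protocols and all rules for selecting the offloaded data.

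**Index Terms**—Federated learning, data offloading, local computation, round complexity.

## I. Introduction

Satellites allow devices in remote regions to train a shared model without terrestrial infrastructure. In the architecture of Han et al. [1], each client sends part of its dataset to a satellite before training begins. The clients and the satellite then compute in parallel, and each departing satellite hands the offloaded data to its successor.

### A. Motivation and Challenge

**Motivation: counting rounds.** In [1], offloading is tuned to shorten a single round. Local computation and offloading then act as substitutes, because each sample is processed either on the ground or in orbit. Total training time also depends on the number of rounds. With full batches, the convergence bound of [1] does not change with the amount offloaded. Yet a satellite holding samples from every client knows something about how their losses interact, and this knowledge might save rounds.

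**Challenge: the data are sent once.** Later iterates depend on the offloaded samples, so those samples cannot be treated as fresh. The usual remedy is to prove that they approximate the Hessian in every direction. This requires a sample size that grows with the dimension. In high dimension, a fixed sample can miss some directions of large curvature entirely.

**Key questions.** Can one-time offloading save rounds regardless of the model dimension? How much local computation is needed to obtain the saving? Can more of one resource replace the other?

### B. Main Contributions

- We give an algorithm whose round complexity is independent of the dimension, the dataset sizes, the number of clients and their heterogeneity. With $O(s^2\Lambda)$ offloaded samples and $s$ local steps per round, it is faster than accelerated gradient descent by a factor of order $s$.
- We prove matching lower bounds. They determine the round complexity of quadratic problems up to a universal constant, for every $\tau$ and every $a\le\kappa\Lambda$.
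- We derive two consequences. With ample local computation and $a\ge\Lambda$, the optimal count is $\sqrt{\kappa/a}\,\Lambda^{3/2}$, with exponent $3/2$ on the logarithm of the accuracy. Also, $O(\kappa^{1/4})$ local steps suffice to attain the optimal order at every such budget.

### C. Related Works

**FL with satellite offloading.** The framework of [1] has been extended to space-air-ground networks [2] and to asynchronous training [3]. These works analyze particular algorithms and their latency. We characterize the best round count over all algorithms.

**Local computation alone.** Arjevani and Shamir [4] showed that unrelated quadratic losses require $\Omega(\sqrt\kappa\Lambda)$ rounds, even with unlimited local work. Our model adds offloading to the intermittent communication model of [5].

**Samples at the server.** Statistical preconditioning [6], [7] and distributed variance reduction [8] use a subsample to reduce communication. For least squares with $n$ server samples in dimension $d$, Hendrikx et al. [7] obtain relative condition number $O(1+\kappa\log(d/\delta)/n)$ with probability $1-\delta$. Jin et al. [9] treat general convex losses with $\tilde O(\sqrt{\kappa/n})$ full gradients and $\tilde O(n)$ reused samples. These methods make one gradient access per round, so Theorem 3 forces their logarithmic factors to involve the dimension on our problem class. We show that local steps remove this dependence.

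**Local steps with sample reuse.** Novoselov et al. [10] obtain near-minimax rates when all workers sample one population and all losses share a minimizer. Local steps help on their own in that setting. We make neither assumption.

**Borrowed techniques.** Our algorithm combines the augmented Lagrangian [11], gradient sliding [12] and accelerated variance reduction [13], [14]. Lemma 1 is in the spirit of [15], and a related spectral surrogate appears in [10]. The lower bounds use the chain of [4], masked losses [10], [16], a rotation argument related to [17], symmetrization [18] and interpolation at squares [19]. The new algorithmic idea is a sampled consensus penalty whose analysis needs only two expectation bounds.

### D. Organization

Section II describes the model, and Section III gives the algorithm. Section IV states its guarantees. Section V contains the lower bounds and the optimal trade-off, and Section VI concludes.

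## II. System Model and Overview of Approach

Consider one cluster of $K$ clients. Since data and state are relayed at each handover, we treat its successive satellites as one server. Client $k$ holds a dataset $D_k$, and the objective is

$$F(w)=\sum_{k=1}^Kp_kf_k(w),\qquad f_k(w)=\frac1{|D_k|}\sum_{x\in D_k}\ell(x;w),\qquad w\in\mathbb R^d,$$

where the weights $p_k>0$ sum to one. Let $w^*$ be the minimizer and $F^*=F(w^*)$. We write $\|v\|_M^2=v^\top Mv$.

Each sample has a curvature matrix $0\preceq H_x\preceq LI$, and $H_k$ denotes the average of these matrices over $D_k$. In a *quadratic instance*,

$$\ell(x;w)=\tfrac12w^\top H_xw-\beta_x^\top w,\qquad H_k\succeq\mu I.$$

We put $\kappa=L/\mu$.

**Protocols.** An $(a,\tau)$-protocol may be randomized, and has two parts.

1. *Offloading.* At most $a$ samples are selected from each client, by any rule, including a data-dependent one. The rule passes on only these samples and their indices. They are then fully known to every party, and computation on them is free.
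2. *Training.* The other samples are accessed through local steps. In one step, a client chooses a point $w$ and obtains $\nabla\ell(x;w)$ for as many of its samples as it wishes. In one round, each client takes at most $\tau$ sequential steps, after which arbitrary messages are exchanged through the satellite.

The algorithm analyzed in [1] has $\tau=1$.

**Goal.** A protocol has *accuracy* $\varepsilon$ if its output satisfies

$$\mathbb EF(\hat w)-F^*\le\varepsilon\,(F(0)-F^*).$$

Let $\mathcal R(a,\tau)$ be the least $R\ge1$ for which an $R$-round $(a,\tau)$-protocol has accuracy $\varepsilon$ on all quadratic instances, for all $K$, $d$ and dataset sizes. Put $\Lambda=\ln(1/\varepsilon)$.

**Overview of approach.** Each client keeps its own model and trains on its true loss. The offloaded samples define a penalty on disagreement between the models. If they miss a direction, the penalty in that direction is weak, but the iteration remains stable because the local steps handle the true curvature.

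## III. Proposed Algorithm

The algorithm has an integer parameter $s\ge1$, the target speedup. It runs $P$ phases of $n+1$ rounds each, where

$$P=\lceil\log_2(\kappa/\varepsilon)\rceil,\qquad n=\lceil42\sqrt\kappa/s\rceil.$$

We also set

$$\lambda=\frac L{s^2},\qquad b=\Big\lceil\frac{s^2}{\tau^2}\Big\rceil,\qquad A_t=\frac{(t+3)^2}4,\qquad\delta_t=A_t-A_{t-1}.$$

These weights satisfy $\delta_t^2\le A_t\le2A_{t-1}$ for $t\ge1$.

### A. Preprocessing Step: Data Offload

For each phase, client $k$ draws $s^2$ samples uniformly from $D_k$ with replacement. Let $\hat H_k$ be their average curvature matrix. If $s=1$, it draws none and sets $\hat H_k=0$. The penalty matrix for that phase is

$$M_k=8(\hat H_k+\lambda I).$$

If $s>\tau$, the client also draws $n\tau b$ *auxiliary* samples per phase. All draws are independent. They are offloaded before training, and the client keeps a copy.

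### B. Step 1: Phase Initialization

Client $k$ holds a model $u_k$, initially zero. At the start of a phase, it uploads $y_k=\nabla f_k(u_k)$ and sets $v_k=c_k=u_k$. The vector $y_k$ stays fixed during the phase.

### C. Step 2: Satellite-Side Aggregation

In iteration $t$, client $k$ uploads $\underline u_k=(A_{t-1}u_k+\delta_tc_k)/A_t$. The satellite broadcasts

$$z=\Big(\sum_kp_kM_k\Big)^{-1}\sum_kp_k(M_k\underline u_k-y_k),\tag{1}$$

and each client forms $q_k=M_k(\underline u_k-z)-y_k$.

### D. Step 3: Client-Side Local Training

Set $A=A_{t-1}$ and $\eta=\delta_t/(\tau b)$. Each client performs $\tau$ epochs. In each epoch it sets $\theta=b\eta/(A+b\eta)$ and repeats the following update $b$ times:

$$w=(1-\theta)u_k+\theta v_k,\qquad g=\begin{cases}\nabla f_k(w),&b=1,\\ \nabla f_k(u_k)+\nabla\ell(x;w)-\nabla\ell(x;u_k),&b>1,\end{cases}$$

$$v_k\leftarrow\arg\min_v\Big\{\eta\langle g+q_k,v\rangle+\tfrac12\|v-v_k\|_{M_k}^2+\tfrac1{2\tau b}\|v-c_k\|_{M_k}^2\Big\}.\tag{2}$$

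Here $x$ is the next unused auxiliary sample. The epoch ends with

$$u_k\leftarrow(1-\theta)u_k+\theta\bar v,\qquad A\leftarrow A+b\eta,$$

where $\bar v$ is the average of the $b$ new values of $v_k$. An epoch evaluates $\nabla f_k$ once, so it costs one local step. After the last epoch, $c_k$ is replaced by the average of all $\tau b$ new values of $v_k$.

> **Algorithm 1.** Perform the preprocessing step. In each of the $P$ phases, perform Step 1, followed by Steps 2 and 3 for $t=1,\dots,n$. Output $\hat w=\sum_kp_ku_k$.

## IV. Convergence Analysis

The analysis does not require quadratic losses.

**Assumption 1** (Smoothness). Each loss is twice continuously differentiable, and $0\preceq\nabla^2\ell(x;w)\preceq H_x\preceq LI$ for all $w$.

**Assumption 2** (Curvature variation). For some $\chi\in[1,\kappa]$, we have $\nabla^2f_k(w)\succeq\mu I$ and $\nabla^2f_k(w)\succeq H_k/\chi$ for all $k$ and $w$.

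Quadratic instances have $\chi=1$. The next lemma contains the only statistical facts needed about the penalty.

**Lemma 1.** *We have $\mathbb EM_k\preceq8(H_k+\lambda I)$ and $\mathbb EM_k^{-1}\preceq\frac14H_k^{-1}$.*

*Proof.* The first claim is immediate, and so is the second when $s=1$. Otherwise, drop the index $k$, fix $g$, and put $r=H^{-1}g$. Since $g=\hat Hr+(H-\hat H)r$, Cauchy–Schwarz gives, for every $z$,

$$\langle g,z\rangle^2\le\Big(\|r\|_{\hat H}^2+\lambda^{-1}\|(H-\hat H)r\|^2\Big)\|z\|_{\hat H+\lambda I}^2.$$

The first factor therefore bounds $g^\top(\hat H+\lambda I)^{-1}g$. By independence and $H_x^2\preceq LH_x$,

$$\mathbb E\|(H-\hat H)r\|^2\le s^{-2}\,\mathbb E\|H_xr\|^2\le\lambda\|r\|_H^2.$$

Hence that factor has mean at most $2\|r\|_H^2=2g^\top H^{-1}g$. ∎

**Theorem 1** (Convergence bound). *Suppose that Assumptions 1 and 2 hold and $1\le s\le\sqrt{\kappa/\chi}$. Algorithm 1 has accuracy $\varepsilon$ and uses at most $44P\sqrt\kappa/s$ rounds. The number of samples offloaded per client is at most*

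$$\begin{cases}0,&s=1,\\ Ps^2,&1<s\le\tau,\\ Ps^2+86P\sqrt\kappa\,s/\tau,&s>\tau.\end{cases}$$

*Proof.* See Appendix A. ∎

The proof applies Lemma 1 only to the model error and the gradient error at the start of a phase. Both are independent of that phase's samples. The matrix $M_k$ can then be reused for the entire phase, although it may approximate $H_k$ poorly along the later iterates.

Update (2) asks the client to solve a linear system built from its offloaded samples. For quadratics with $s\le\tau$, this can be avoided.

**Theorem 2** (Gradient-only clients). *Let $1\le s\le\min\{\tau,\sqrt\kappa\}$ be an integer. On quadratic instances, accuracy $\varepsilon$ is attainable in $1+44P\sqrt\kappa/s$ rounds with at most $Ps^2$ offloaded samples per client, even if clients access all their samples, offloaded or not, only through their $\tau$ local steps.*

*Proof.* See Appendix B. ∎

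## V. Lower Bounds and Resource Optimization

### A. Limits of Each Resource

**Theorem 3** (Lower bounds). *Let $\kappa>1$, $\varepsilon<1/8$ and $\Lambda_0=\ln(1/(8\varepsilon))$. Suppose that an $(a,\tau)$-protocol with $R\ge1$ rounds has accuracy $\varepsilon$ on all two-client quadratic instances. Then*

$$R\tau\,(R\tau+a)\ge\frac{(\kappa-1)\Lambda_0^2}{144\pi^2}\tag{3}$$

*and*

$$R\ge\frac{\sqrt{\kappa-1}\,\Lambda_0}{48\sqrt{1+4a/\Lambda_0}}.\tag{4}$$

*Proof.* See Appendix C. ∎

Both bounds come from directions whose curvature is carried by a fraction $p$ of the samples. Whichever samples are offloaded, they miss a share $e^{-O(ap)}$ of these directions. Inequality (4) uses a single value of $p$. Inequality (3) mixes many values, so that long steps suited to the flat directions amplify the error in the rare steep ones.

### B. The Optimal Trade-off

Define

$$\sigma(a,\tau)=\min\Big\{\tau\Big(1+\frac a{\sqrt\kappa\Lambda}\Big),\ \sqrt{1+a/\Lambda}\Big\}.$$

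**Theorem 4** (Round complexity). *Let $\kappa\ge2$, $\varepsilon\le\min\{1/\kappa,1/64\}$, $\tau\ge1$ and $0\le a\le\kappa\Lambda$. With universal constants,*

$$\mathcal R(a,\tau)=\Theta\big(\sqrt\kappa\,\Lambda/\sigma(a,\tau)\big).$$

*The same holds for the class defined by Assumptions 1 and 2 whenever $\chi\le2\kappa/\sigma(a,\tau)^2$.*

*Proof.* Here $\Lambda/2\le\Lambda_0\le\Lambda$ and $P=\Theta(\Lambda)$. By (3), either $R\tau\ge\sqrt\kappa\Lambda$ or $R\tau=\Omega(\kappa\Lambda^2/(\sqrt\kappa\Lambda+a))$. Together with (4), this gives the lower bound.

For the upper bound, apply Theorem 1 with

$$s=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\tfrac a{2P}},\ \tau\max\big\{1,\tfrac a{172P\sqrt\kappa}\big\},\ \sqrt{\kappa/\chi}\Big\}\Big\rfloor\Big\}.$$

Each term in the applicable sample count is at most $a/2$. The condition on $\chi$ gives $s=\Omega(\sigma)$. That condition holds for $\chi=1$, since $\sigma^2\le1+\kappa$. ∎

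The following table lists the regimes.

| Offloaded samples | Local steps | Optimal rounds |
|---|---|---|
| $a\le\Lambda$ | any | $\sqrt\kappa\Lambda$ |
| $\Lambda\le a\le\sqrt\kappa\Lambda$ | $\tau\le\sqrt{a/\Lambda}$ | $\sqrt\kappa\Lambda/\tau$ |
| $\sqrt\kappa\Lambda\le a\le\kappa\Lambda$ | $\tau\le\sqrt{\kappa\Lambda/a}$ | $\kappa\Lambda^2/(a\tau)$ |
| $\Lambda\le a\le\kappa\Lambda$ | above these thresholds | $\sqrt{\kappa/a}\,\Lambda^{3/2}$ |

**Resource allocation.** Every offloaded sample must be relayed at each handover, so $a$ is a recurring cost. For $a\le\sqrt\kappa\Lambda$, the efficient operating points have $a\asymp\tau^2\Lambda$. Increasing only one resource from such a point, within this range, does not improve the order of the round count. The useful number of local steps peaks at order $\kappa^{1/4}$, when $a\asymp\sqrt\kappa\Lambda$. Offloading begins to replace local computation only beyond that budget.

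## VI. Conclusion

We determined the dimension-free round complexity of quadratic FL with one-time offloading and local computation. At moderate offloading budgets, the speedup is set by the scarcer resource.

The result has several limits. The algorithm assumes that uniformly drawn samples may be shared. The hard instances have high-rank sample Hessians and exponentially large dimension, so (3) need not hold for small models. The budget is per client and the complexity is a worst case over $K$, so pooling samples from many clients may give further gains. Finally, we have not resolved whether the same law holds for smooth convex losses with unrestricted curvature variation.

## Appendix A: Proof of Theorem 1

For tuples $\mathbf u=(u_1,\dots,u_K)$, write

$$\langle\mathbf u,\mathbf u'\rangle=\sum_kp_k\langle u_k,u_k'\rangle,\qquad\|\mathbf u\|_M^2=\sum_kp_k\|u_k\|_{M_k}^2,\qquad f(\mathbf u)=\sum_kp_kf_k(u_k).$$

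Let $\mathbf w^*=(w^*,\dots,w^*)$ and $y_k^*=\nabla f_k(w^*)$. Define

$$\mathrm{Br}_k(u,w)=f_k(u)-f_k(w)-\langle\nabla f_k(w),u-w\rangle,\qquad\Phi(\mathbf u)=\sum_kp_k\mathrm{Br}_k(u_k,w^*).$$

We show that each phase halves $\mathbb E\Phi$. Condition on the earlier phases. Let $\mathbf u^0$ be the starting tuple and $\Phi_0=\Phi(\mathbf u^0)$.

**(i) The penalized objective.** Put $\mathcal L=f+h$, where

$$h(\mathbf u)=\min_z\sum_kp_k\Big[-\langle y_k,u_k-z\rangle+\tfrac12\|u_k-z\|_{M_k}^2\Big].$$

As a partial minimum of a convex quadratic, $h$ is convex. Holding the minimizing $z$ fixed shows that $h$ is $1$-smooth in $\|\cdot\|_M$. At $\underline{\mathbf u}$ the minimizer is (1), so $\mathbf q=\nabla h(\underline{\mathbf u})$ in the weighted inner product.

Since $\sum_kp_ky_k^*=0$,

$$\mathcal L(\mathbf u)-F^*=\Phi(\mathbf u)+\min_z\sum_kp_k\Big[\langle y_k^*-y_k,u_k-z\rangle+\tfrac12\|u_k-z\|_{M_k}^2\Big].$$

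Let $Y=\frac12\sum_kp_k\|y_k-y_k^*\|_{M_k^{-1}}^2$. Completing squares gives a lower bound, and taking $z=w^*$ gives upper bounds:

$$\Phi(\mathbf u)-Y\le\mathcal L(\mathbf u)-F^*\le\Phi(\mathbf u)+Y+\|\mathbf u-\mathbf w^*\|_M^2,\qquad\mathcal L(\mathbf w^*)\le F^*.\tag{5}$$

Because $f_k$ is convex and $1$-smooth in $\|\cdot\|_{H_k}$, we have $\|y_k-y_k^*\|_{H_k^{-1}}^2\le2\mathrm{Br}_k(u_k^0,w^*)$. The matrices $M_k$ are independent of $\mathbf u^0$. Lemma 1 and Assumption 2 therefore give

$$\mathbb EY\le\frac{\Phi_0}4,\qquad\mathbb E\|\mathbf u^0-\mathbf w^*\|_M^2\le16\Big(\chi+\frac\lambda\mu\Big)\Phi_0\le\frac{32\kappa}{s^2}\Phi_0.\tag{6}$$

**(ii) One update.** Fix client $k$, and drop the index on its vectors and on $M_k$. Condition on the penalty matrices and all earlier updates. Let $v^+$ be the result of (2), and put $\Delta=v^+-v$ and $w^+=(1-\theta)u+\theta v^+$. Smoothness at $w$ and convexity give

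$$f_k(w^+)\le(1-\theta)\big[f_k(u)-\mathrm{Br}_k(u,w)\big]+\theta f_k(w^*)+\theta\langle\nabla f_k(w),v^+-w^*\rangle+\tfrac{L\theta^2}2\|\Delta\|^2.$$

The noise $\zeta=\nabla f_k(w)-g$ has mean zero. Since each loss is convex and $L$-smooth, $\mathbb E\|\zeta\|^2\le2L\,\mathrm{Br}_k(u,w)$. By Young's inequality,

$$\theta\,\mathbb E\langle\zeta,v^+-w^*\rangle=\theta\,\mathbb E\langle\zeta,\Delta\rangle\le(1-\theta)\mathrm{Br}_k(u,w)+\frac{L\theta^2}{2(1-\theta)}\mathbb E\|\Delta\|^2.$$

We have $\theta\le1/2$, because $b\eta\le\delta_t\le A_{t-1}\le A$. Combine the two bounds and multiply by $\eta/\theta=(A+b\eta)/b$:

$$\frac{A+b\eta}b\,\mathbb Ef_k(w^+)\le\frac Abf_k(u)+\eta f_k(w^*)+\eta\,\mathbb E\langle g,v^+-w^*\rangle+\frac{3L\eta\theta}2\mathbb E\|\Delta\|^2.\tag{7}$$

Also $\eta\theta\le\delta_t^2/(\tau^2bA_{t-1})\le2/s^2$. Since $M\succeq8\lambda I$, the last term of (7) is at most $\frac12\mathbb E\|\Delta\|_M^2$.

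The optimality condition of (2) gives

$$\begin{aligned}\eta\langle g+q,v^+-w^*\rangle={}&\tfrac12\big(\|v-w^*\|_M^2-\|v^+-w^*\|_M^2-\|\Delta\|_M^2\big)\\&+\tfrac1{2\tau b}\big(\|c-w^*\|_M^2-\|v^+-w^*\|_M^2-\|v^+-c\|_M^2\big).\end{aligned}\tag{8}$$

When (8) is substituted into (7), the terms in $\Delta$ cancel.

**(iii) One iteration.** Superscript $t$ denotes values after iteration $t$. The model at the end of an epoch is the average of its $b$ points $w^+$. Sum (7) and (8) over the $\tau b$ updates and over the clients, and apply Jensen's inequality to $f_k$ and to the squared norms. In expectation,

$$\begin{aligned}A_tf(\mathbf u^t)\le{}&A_{t-1}f(\mathbf u^{t-1})+\delta_tf(\mathbf w^*)-\delta_t\langle\mathbf q,\mathbf c^t-\mathbf w^*\rangle\\&+E_{t-1}-E_t-\tfrac12\|\mathbf c^t-\mathbf c^{t-1}\|_M^2,\end{aligned}$$

where $E_t=\frac12\|\mathbf v^t-\mathbf w^*\|_M^2+\frac12\|\mathbf c^t-\mathbf w^*\|_M^2$.

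The epoch updates imply $A_t\mathbf u^t=A_{t-1}\mathbf u^{t-1}+\delta_t\mathbf c^t$. Hence $\mathbf u^t-\underline{\mathbf u}=(\delta_t/A_t)(\mathbf c^t-\mathbf c^{t-1})$. Smoothness and convexity of $h$ give

$$A_th(\mathbf u^t)\le A_{t-1}h(\mathbf u^{t-1})+\delta_th(\mathbf w^*)+\delta_t\langle\mathbf q,\mathbf c^t-\mathbf w^*\rangle+\frac{\delta_t^2}{2A_t}\|\mathbf c^t-\mathbf c^{t-1}\|_M^2.$$

Add the two inequalities, using $\delta_t^2\le A_t$ and $\mathcal L(\mathbf w^*)\le F^*$. It follows that

$$\Psi_t=A_t\big(\mathcal L(\mathbf u^t)-F^*\big)+E_t$$

is nonincreasing in expectation.

**(iv) One phase.** By (5) and (6),

$$\mathbb E\Psi_0\le\tfrac94\cdot\tfrac54\Phi_0+\tfrac{13}4\cdot\tfrac{32\kappa}{s^2}\Phi_0\le\tfrac{107\kappa}{s^2}\Phi_0.$$

Since $A_n\ge441\kappa/s^2$, we obtain

$$\mathbb E\Phi(\mathbf u^n)\le\mathbb EY+\mathbb E\Psi_0/A_n\le\Phi_0/2.$$

Initially $\Phi=F(0)-F^*$. At the end, $F(\hat w)-F^*\le\frac L2\sum_kp_k\|u_k-w^*\|^2\le\kappa\Phi(\mathbf u)$. Thus $P$ phases suffice. The resource counts follow from $n\le43\sqrt\kappa/s$ and, when $s>\tau$, from $b\le2s^2/\tau^2$. ∎

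## Appendix B: Proof of Theorem 2

We keep the phases, the matrices $M_k$, the vectors $y_k$ and the notation of Appendix A. Only Steps 2 and 3 change.

Define the Fejér polynomial $r$, of degree $\tau-1$, by

$$r(17L\sin^2\phi)=\frac{\sin^2\tau\phi}{\tau^2\sin^2\phi}.$$

It satisfies $r(0)=1$. On $[0,17L]$, we have $0\le r(x)\le1$ and $xr(x)\le17L/\tau^2\le17\lambda$. Put

$$G_k=H_k+M_k\preceq17LI,\qquad\Theta_k=G_k^{-1}(I-r(G_k)),$$

$$u_k(z)=z-\Theta_k(\nabla f_k(z)-y_k),\qquad Q(z)=F(z)-\tfrac12\sum_kp_k\|\nabla f_k(z)-y_k\|_{\Theta_k}^2.$$

**(i) Cost.** We have $\nabla Q(z)=\sum_kp_k\nabla f_k(u_k(z))$. One extra initial round records the sample gradients at zero. After that, a product with $G_k$ costs one local step. For $\tau\ge2$, $\Theta_k$ is a polynomial of degree $\tau-2$ in $G_k$, and for $\tau=1$ it is zero. Hence $\nabla Q(z)$ costs one round.

**(ii) Curvature.** Drop the index $k$. Since $0\preceq\Theta\preceq G^{-1}$, we have $H-H\Theta H\succeq0$. Also,

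$$\begin{aligned}H-H\Theta H&=M-MG^{-1}M+(G-M)\,r(G)G^{-1}(G-M)\\&\preceq M+MG^{-1}M+2Gr(G)\preceq2M+34\lambda I\preceq\tfrac{25}4M.\end{aligned}$$

Thus $Q$ is convex and $\frac{25}4$-smooth in the norm of $\bar M=\sum_kp_kM_k$.

**(iii) Progress.** Let $g=\nabla f_k(z)-y_k$ and $e=\Theta g$. Since $\Theta G\Theta\preceq\Theta$,

$$\begin{aligned}\|z-e-w^*\|_H^2&=\|z-w^*\|_H^2-2\langle e,g+y_k-y_k^*\rangle+\|e\|_G^2-\|e\|_M^2\\&\le\|z-w^*\|_H^2-\|g\|_\Theta^2+\|y_k-y_k^*\|_{M^{-1}}^2.\end{aligned}$$

Averaging over clients and using $Q(w^*)\le F^*$ gives $\Phi(\mathbf u(z))\le Q(z)-Q(w^*)+Y$.

For a convex $L_Q$-smooth function, $n$ iterations of Nesterov's accelerated method ensure $Q(z_n)-Q(w)\le2L_Q\|z_0-w\|^2/n^2$ for every $w$ [20, Sec. 3.3]. The satellite runs this method in the $\bar M$-norm, starting from $z_0=\bar M^{-1}\sum_kp_kM_ku_k^0$. This point is the projection of $\mathbf u^0$ onto consensus, so $\|z_0-w^*\|_{\bar M}\le\|\mathbf u^0-\mathbf w^*\|_M$. By (6),

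$$\mathbb E\Phi(\mathbf u(z_n))\le\Big(\frac14+\frac{400}{42^2}\Big)\Phi_0\le\frac{\Phi_0}2.$$

The next phase starts from $\mathbf u(z_n)$, which is computed together with the new $y_k$ in one round. The rest follows as in Appendix A. ∎

## Appendix C: Proof of Theorem 3

### A. Reduction to Polynomial Approximation

Fix a positive integer $N\ge4a$ and finitely many *blocks* $j$. Block $j$ consists of an integer $0\le m_j\le N/4$, a vector $\beta_j\in\mathbb R^{d_j}$, and two matrices $0\preceq B_{1j},B_{2j}\preceq(L-\mu)I$. Put

$$C_j=\mu I+\frac{m_j}{2N}(B_{1j}+B_{2j}),\qquad\omega_j=C_j^{-1}\beta_j.$$

Call a word $k_1\cdots k_r$, possibly empty, *admissible* if it is a subsequence of $(1^\tau2^\tau)^R$. Call a family $(\xi_j)$ *attainable* if

$$\xi_j=\sum_{\text{admissible }k_1\cdots k_r}\varphi_{k_1\cdots k_r}(m_j)\,B_{k_rj}\cdots B_{k_1j}\beta_j,$$

where each $\varphi_{k_1\cdots k_r}$ is a polynomial of degree at most $r$ that does not depend on $j$. Define

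$$\Gamma=\inf_{(\xi_j)\text{ attainable}}\frac{\sum_je^{-8am_j/N}\|\xi_j-\omega_j\|_{C_j}^2}{\sum_j\|\omega_j\|_{C_j}^2}.$$

**Lemma 2.** *Under the hypothesis of Theorem 3, $\varepsilon\ge\Gamma/4$.*

*Proof.* **(i) The instance.** Let $V$ be the orthogonal sum of copies of $\mathbb R^{d_j}$, one for each pair $(j,J)$ with $J\subseteq[N]$ and $|J|=m_j$. For $k\in\{1,2\}$ and $i\in[N]$, let $X_{ki}$ act on copy $(j,J)$ as $\mathbf 1[i\in J]B_{kj}$. Let $\beta\in V$ have component $\binom N{m_j}^{-1/2}\beta_j$ on that copy.

Let $U$ be a uniformly random orthogonal map on $V\otimes\mathbb R^\nu$, with $\nu$ chosen below. The two clients have equal weights. Sample $i$ of client $k$ has Hessian $\mu I+U(X_{ki}\otimes I)U^\top$ and linear coefficient $U(\beta\otimes e_1)$. Then $2(F(0)-F^*)=\sum_j\|\omega_j\|_{C_j}^2$.

First run the training part of the protocol with a fixed choice of offloaded indices. Let $S\subseteq[N]$ be their union, so $|S|\le2a$. Let $V_S$ be the sum of the copies with $J\cap S=\emptyset$, and let $\beta_S$ be the projection of $\beta$ onto $V_S$. The fraction of the copies of block $j$ that lie in $V_S$ is

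$$\prod_{i=0}^{|S|-1}\Big(1-\frac{m_j}{N-i}\Big)\ge\Big(1-\frac{2m_j}N\Big)^{2a}\ge e^{-8am_j/N}.\tag{9}$$

**(ii) Revealing the rotation.** Put $\mathcal V=V_S\otimes\mathbb R^\nu$. Reveal the protocol's random seed, and reveal $U$ on $\mathcal V^\perp$ and on $Z=\operatorname{span}(\beta_S\otimes e_1)$. This determines all offloaded samples.

We enlarge $Z\subseteq\mathcal V$ as the protocol runs, maintaining the following invariant: conditionally on everything revealed, $U$ is a uniformly random isometry from $\mathcal V\ominus Z$ onto $U\mathcal V\ominus UZ$. In each round, serve the $\tau$ steps of client 1 and then those of client 2. A step of client $k$ at $w$ is handled in two parts.

1. If the component of $w$ in $U\mathcal V\ominus UZ$ is nonzero, its preimage has a uniformly random direction in $\mathcal V\ominus Z$. Generate this direction by projecting a fresh standard Gaussian vector of $\mathcal V$, and add it to $Z$. Now $w'=\operatorname{proj}_{\mathcal V}U^\top w$ is known and lies in $Z$.
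2. Add the vectors $(X_{ki}\otimes I)w'$, for $i\in[N]$, to $Z$, and reveal their images. This determines the answer to the step.

Each operation reveals the image or preimage of a known vector, so the invariant persists. Apply the first operation to the output $\hat w$ as well.

Draw the $2R\tau+1$ Gaussian vectors in advance, and view them as $\dim V_S\times\nu$ matrices. Let $E\subseteq\mathbb R^\nu$ be the span of all their rows. The space $V_S\otimes E$ contains these vectors and is invariant under every $X_{ki}\otimes I$. By induction over the steps,

$$\operatorname{proj}_{\mathcal V}U^\top\hat w\in\xi\otimes e_1+V_S\otimes E,\tag{10}$$

where $\xi$ is a linear combination of vectors $X_{k_ri_r}\cdots X_{k_1i_1}\beta_S$ with admissible words $k_1\cdots k_r$.

**(iii) Bounding the error.** Write the component of $\xi$ on copy $(j,J)$ as $\binom N{m_j}^{-1/2}\xi_{j,J}$. Let $\Pi$ be the projection onto $E^\perp$. The projection $\operatorname{proj}_{V_S}\otimes\Pi$ commutes with the unrotated Hessian of $F$, so (10) gives

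$$2(F(\hat w)-F^*)\ge\|\Pi e_1\|^2\sum_j\binom N{m_j}^{-1}\sum_{J\cap S=\emptyset}\|\xi_{j,J}-\omega_j\|_{C_j}^2.$$

A product of length $r$ depends on $J$ only through $\mathbf 1[T\subseteq J]$, where $T=\{i_1,\dots,i_r\}$. This indicator vanishes if $T$ meets $S$. Otherwise, its average over the sets $J$ avoiding $S$ is $\binom{m_j}{|T|}/\binom{N-|S|}{|T|}$, a polynomial in $m_j$ of degree at most $r$. The averages of $\xi_{j,J}$ over $J$ therefore form an attainable family. By Jensen's inequality and (9), the relative error is at least $\|\Pi e_1\|^2\,\Gamma$.

The law of $E$ is rotation invariant, so

$$\mathbb E\big[1-\|\Pi e_1\|^2\big]\le(2R\tau+1)\dim V/\nu.$$

By Markov's inequality, the relative error is below $\Gamma/2$ with probability at most $2(2R\tau+1)\dim V/\nu$.

**(iv) Arbitrary selection rules.** The number of possible choices of offloaded indices is finite and independent of $\nu$. For large $\nu$, a union bound shows that with probability at least $1/2$, every choice yields relative error at least $\Gamma/2$. The expected relative error is thus at least $\Gamma/4$ under any selection rule. Some fixed $U$ attains this bound. ∎

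### B. Proof of (3)

Put $n=2R\tau+1$, $N=4n(n+2a)$ and $\rho=\sqrt{N/(\kappa-1)}$. Use scalar blocks $j=0,\dots,n$, with $m_j=j^2$ and $B_{1j}=B_{2j}=L-\mu$. Then $C_j=(L-\mu)(j^2+\rho^2)/N$. Every attainable family satisfies

$$\omega_j-\xi_j=\psi(j^2)\,\omega_j$$

for a polynomial $\psi$ of degree at most $n$ with $\psi(-\rho^2)=1$.

Lagrange interpolation at $0,1,4,\dots,n^2$ gives $1=\sum_jl_j\psi(j^2)$, where $l_j=\prod_{i\ne j}(-\rho^2-i^2)/(j^2-i^2)$. We have

$$|l_0|=\prod_{i=1}^n\Big(1+\frac{\rho^2}{i^2}\Big)\le\frac{\sinh\pi\rho}{\pi\rho},\qquad|l_j|=|l_0|\,\frac{2\rho^2}{j^2+\rho^2}\,\frac{(n!)^2}{(n-j)!\,(n+j)!}\quad(j\ge1).$$

The factorial ratio equals $\prod_{i=1}^j\big(1-\frac{2i-1}{n+i}\big)$, which is at most $e^{-j^2/(2n)}$. Using $1+\sum_{j\ge1}2\rho^2/(j^2+\rho^2)=\pi\rho\coth\pi\rho$, we obtain

$$W:=\sum_{j=0}^n|l_j|e^{j^2/(2n)}\le\cosh\pi\rho\le e^{\pi\rho}.$$

Choose $\beta_j$ so that $C_j\omega_j^2=|l_j|e^{j^2/(2n)}$. Since $8a/N\le1/n$, Cauchy–Schwarz gives

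$$\Gamma\ge\inf_\psi\frac1W\sum_j|l_j|e^{-j^2/(2n)}\psi(j^2)^2\ge\inf_\psi\frac{\big(\sum_j|l_j\psi(j^2)|\big)^2}{W^2}\ge e^{-2\pi\rho}.$$

Lemma 2 now yields $\rho\ge\Lambda_0/(2\pi)$. Finally, $n\le3R\tau$ implies $N\le36R\tau(R\tau+a)$, which proves (3).

### C. Proof of (4)

Fix a rational $p\in(0,1/4]$. Use a single block of dimension $D$, with $m/N=p$ and $\beta=e_1$, and with

$$v^\top B_kv=\frac{L-\mu}2\sum_{\substack{1\le i<D\\ i\equiv k\ (\mathrm{mod}\ 2)}}(v_i-v_{i+1})^2.$$

A run of equal letters extends the support of a vector by at most one coordinate. An admissible word has at most $2R$ runs, so attainable vectors vanish beyond coordinate $2R+1$.

Solving $C\omega=e_1$ gives coordinates $\omega_i\propto\cosh((D+\frac12-i)\gamma)$, where $\sinh^2(\gamma/2)=1/(p(\kappa-1))$. Summing the equations gives $\mu\sum_i\omega_i=1$. Also $\|\omega\|_C^2=\omega_1$ and $C\succeq\mu I$. Therefore

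$$e^{8ap}\,\Gamma\ge\frac{\sum_{i>2R+1}\omega_i^2}{\omega_1\sum_i\omega_i}\ \xrightarrow{D\to\infty}\ \frac{e^{-(4R+2)\gamma}}{1+e^{-\gamma}}>\tfrac12e^{-(4R+2)\gamma}.$$

Take $D$ large. Lemma 2 and $\gamma\le2/\sqrt{p(\kappa-1)}$ give

$$\Lambda_0\le8ap+\frac{8R+4}{\sqrt{p(\kappa-1)}}.$$

By continuity, this holds for all real $p\in(0,1/4]$. Choose $p=\Lambda_0/(16a+4\Lambda_0)$, so that $8ap\le\Lambda_0/2$. Since $8R+4\le12R$, inequality (4) follows. ∎
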